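# When Do Two Additive Objectives Suffice for Optimal Decision Trees using Dynamic Programming?

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic programming finds optimal decision trees for any objective whose combining operator preserves a partial order. This condition is weaker than additivity. However, it is not known how much it saves in the size of the Pareto fronts, which governs the running time. We show that the answer depends on three laws: associativity, commutativity and cancellation. If all three hold, then small fronts have a single explanation: there is an integer weight of small range such that trees of equal weight are ranked by one additive cost. Hence two additive objectives suffice. The increase in worst-case front size is polynomial for element-wise additive tasks, however many objectives they have. It is quasi-polynomial for arbitrary dominance relations, and we give a matching lower bound. If any one of the laws is dropped, every additive formulation may need exponentially large fronts.

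## 1 Introduction

Dynamic programming (DP) methods for optimal decision trees were first designed for objectives that are sums over the nodes of the tree [13, 14]. A bi-objective version handles metrics such as F1-score by storing a Pareto front for each subproblem [4]. Van der Linden, de Weerdt and Demirović [19] went further. Their framework STreeD admits any partially ordered set of values and any operator that preserves the order.

However, all five of their applications add real vectors and compare them coordinate by coordinate, as does a recent application to recourse summaries [3]. Moreover, every objective has an additive formulation: use two opposed coordinates for each possible decision, so that nothing is ever pruned. The added generality can therefore only lie in the size of the fronts.

This suggests the question studied here: *if a separable task has small Pareto fronts, does it have an additive formulation with small fronts, and how many objectives does that take?*

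One familiar reason for small fronts is the structure of the knapsack problem. Solutions have an integer weight of small range, and the cheapest solution of each weight dominates the others. Our main result is a converse. For every task that obeys three algebraic laws, small worst-case fronts imply such a weight and such a cost, even when neither is among the given objectives.

Our contributions are 1) a reduction from any number of additive objectives to two, with polynomial loss; 2) a reduction from any task that obeys the three laws to two additive objectives, with quasi-polynomial loss and a matching lower bound; and 3) exponential lower bounds showing that none of the laws can be omitted.

Sections 2 and 3 cover earlier work and notation. Section 4 states the reductions and Section 5 the lower bounds. All proofs are in Appendix A.

## 2 Related Work

**Dynamic programming theory.** Karp and Held [9] base DP on monotonicity of real-valued costs, and Henig [7] treats partially ordered returns. Li and Haimes [11] solve nonseparable problems by embedding them in multi-objective DP, starting from a given decomposition of the objective. These works and [19] establish when a recursion is correct. They do not compare the front sizes of different formulations.

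**Objective reduction.** Brockhoff and Zitzler [2] omit objectives while preserving dominance exactly or approximately. We construct new objectives and may forget dominance relations, but never introduce false ones. Dilworth's theorem [5] partitions a finite order of width $w$ into $w$ chains. That does not give an additive formulation, because the chain of a tree need not be determined by the chains of its subtrees.

**Linear sketches.** The closest results we know concern data streams. Ganguly [6] and Li, Nguyen and Woodruff [12] convert turnstile algorithms into linear sketches. Hosseini, Lovett and Yaroslavtsev [8] give a Fourier-analytic version, and Kallaugher and Price [10] prove further equivalences and separations. A sketch identifies inputs with one another. It has no notion of one input dominating another.

**Summary.** Earlier ideas cover two extremes: total orders, which are locally represented by one linear form [16], and orders without strict dominance, where sketching applies. To our knowledge, no such result was known for the partial orders in between.

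## 3 Preliminaries

**Notation and problem definition.** We use the model of [19]. A task has states $\mathcal S$, finite sets of features $\mathcal F$ and labels $\mathcal K$, a transition function $t$, and a cost function $g$ with values in $\mathcal V$. The set $\mathcal V$ carries a partial order $\succeq$, read as "at least as good as", and an operator $\oplus$ with neutral element $\iota$.

A leaf with state $s$ and label $\hat k$ has value $g(s,\hat k)$. A tree $\tau$ that branches on $f$ in state $s$ has value
$$C(\tau)=\big(C(\tau_{\rm left})\oplus C(\tau_{\rm right})\big)\oplus g(s,f),$$
where the subtrees start in states $t(s,\bar f)$ and $t(s,f)$. As in the main recursion of [19], trees are complete of depth $d$, so they have $L=2^{d+1}-1$ nodes. Our upper bounds hold for all trees with at most $L$ nodes.

We omit constraints. Any constraint that is inherited by better values, such as a threshold constraint, can be applied to the final front.

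**Dynamic programming.** The operator *preserves order* if $v\succ v'$ implies $v\oplus u\succ v'\oplus u$ and $u\oplus v\succ u\oplus v'$. STreeD then computes the nondominated values of each subproblem, its *front*, by merging the fronts of its children. The number of operations per subproblem is polynomial in the front sizes, $|\mathcal F|$ and $|\mathcal K|$.

## 4 Additive formulations of separable objectives

We first define additive formulations and two measures of front size. We then state the reductions, give the resulting recursion, and discuss examples.

### 4.1 Problem definition and notation

**Definition 4.1 (Additive formulation).** Let $\phi:\mathcal S\times(\mathcal F\cup\mathcal K)\to\mathbb R^p$, and let $\phi(\tau)$ be its sum over the nodes of $\tau$. We call $\phi$ an *additive formulation* with $p$ objectives if any two trees for the same subproblem satisfy
$$\phi(\tau)\le\phi(\tau')\ \Longrightarrow\ C(\tau)\succeq C(\tau').$$
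It is *uniform* if the vector assigned to a decision depends only on that decision's original cost.

Keeping one tree for each nondominated vector of $\phi$ recovers the whole original front.

**Definition 4.2 (Abelian task).** A task is *abelian* if $\oplus$ is associative and commutative and obeys the cancellation law
$$v\succeq v'\iff v\oplus u\succeq v'\oplus u .$$
It is *element-wise additive* if $\mathcal V=\mathbb R^p$, the operator is $+$, and $v\succeq v'$ means $v\le v'$.

Abelian tasks preserve order. For such a task, let $a_1,\dots,a_n$ be the values of $g$ that occur up to depth $d$. For $x\in\mathbb N^n$, let $[x]$ be the $\oplus$-sum containing $x_i$ copies of $a_i$. Write $\|\cdot\|$ for the $\ell_1$ norm and $X_R=\{x\in\mathbb N^n:\|x\|\le R\}$. Every tree has value $[x]$ for its count vector $x\in X_L$.

**Definition 4.3 (Width and conflict number).** The *width* $w(R)$ is the largest number of pairwise incomparable values $[x]$ with $x\in X_R$. The *conflict number* $r(R)$ is the largest $k$ for which there are pairs $x_i^0,x_i^1\in X_R$ such that the $2^k$ values
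$$[x_1^{b_1}+\dots+x_k^{b_k}],\qquad b\in\{0,1\}^k,$$
are pairwise incomparable.

The width bounds the fronts regardless of how the costs are placed in the trees. The conflict number is the largest number of independent two-way choices among whose combinations DP prunes nothing. Clearly $2^k\le w(kR)$ for every $k\le r(R)$.

**Definition 4.4 (Knapsack form).** A *knapsack form of range $U$* consists of linear forms $\chi:\mathbb Z^n\to\mathbb Z$ and $\ell:\mathbb Z^n\to\mathbb R$ such that $\chi(X_L)\subseteq\{0,\dots,U-1\}$ and, for all $x,y\in X_L$ with $\chi(x)=\chi(y)$,
$$[x]\succeq[y]\iff\ell(x)\le\ell(y).$$

A knapsack form is a partition into chains whose parts are the level sets of a linear form. In particular, $U\ge w(L)$.

### 4.2 Reduction to one weight and one cost

We begin with element-wise additive tasks. The bound depends neither on the number of objectives nor on $n$.

**Theorem 4.5.** *Consider an element-wise additive task. Let $k\ge1$ and $h\ge8kL^2$ be integers with $w(h^2)<h^k$. Then the task has a knapsack form of range $h^{4(k-1)}$.*

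For example, suppose that $w(R)\le R^\alpha$ for an integer $\alpha$ and all $R\ge R_0$. Take $k=2\alpha+1$ and $h=\max\{8kL^2,\lceil\sqrt{R_0}\rceil\}$. The range is then $h^{8\alpha}$, so polynomial width gives polynomial range.

In an element-wise additive task, two values are incomparable only because of a *trade-off* between objectives. An abelian task has other sources of incomparability. There may be a *periodic* obstruction, as when values of different parity cannot be compared. There may also be a *gap*, as when an improvement counts only if it is large enough. Our main theorem rests on showing that it is enough to handle these three causes.

**Theorem 4.6.** *Consider an abelian task. Let $N=\max\{n,2L,1000\}$ and $r=\min\{n,r(N^{16})\}$. Then the task has a knapsack form of range*
$$N^{285\,r}\ \le\ w(N^{17})^{285\log_2N}.$$

We have not optimized the constants. Since $w(L)$ is at most the range, we obtain a dichotomy in the style of the Sauer–Shelah lemma.

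**Corollary 4.7.** *For every abelian task and integer $k\ge0$, either all fronts have size at most $N^{285k}$, or there are $k+1$ independent two-way choices, between sums of at most $N^{16}$ costs, whose $2^{k+1}$ combinations are pairwise incomparable.*

### 4.3 Dynamic programming formulation

**Proposition 4.8.** *A task with a knapsack form of range $U$ has a uniform additive formulation with two objectives whose fronts have size at most $U$.*

Equivalently, one can store an array indexed by weight. Write $\chi(a_i)$ and $\ell(a_i)$ for the $i$th coefficients of the forms. The least cost of a tree of weight $j$ satisfies
$$
T(s,d,j)=\begin{cases}
\min\{\ell(g(s,\hat k)):\chi(g(s,\hat k))=j\}&d=0,\\[3pt]
\displaystyle\min_{\substack{f,\,j_1,\,j_2\\ j_1+j_2+\chi(g(s,f))=j}}\!\!T(t(s,\bar f),d-1,j_1)+T(t(s,f),d-1,j_2)+\ell(g(s,f))&d>0.
\end{cases}
$$
Each merge is a $(\min,+)$-convolution. Once the forms are known, the original operator and order are needed only to evaluate the at most $U$ trees at the root.

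### 4.4 Examples of abelian tasks

**Many objectives.** Error counts per class, feature costs and the fairness objectives of [19] are element-wise additive, as is any combination of them. Theorem 4.5 applies even if no coordinate is an integer.

**Dominance with a tolerance.** Let $\mathcal V=\mathbb R$ with addition, and let $v\succ v'$ mean $v+\delta<v'$ for a fixed $\delta>0$. The front consists of all attainable values within $\delta$ of the optimum. This task is abelian, but its order is not given by a convex cone.

**Other orders.** Lexicographic objectives, matrices under the semidefinite order, and residues modulo an integer are abelian. So is every combination of abelian tasks in the sense of [19].

### 4.5 Comparison to previous theory and methods

The case $r=0$ of Theorem 4.6 is the classical fact that a translation-invariant total order agrees with a linear form on a finite set [16]. Without strict dominance, the conclusion is a linear sketch, as in [6, 12].

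For the orders in between, the only general additive formulation we know of records the entire count vector, which takes up to $\binom{n+L}{L}$ values. For tasks of polynomial width, Theorem 4.6 replaces this by $N^{O(\log N)}$. Up to this loss, the recursion with two additive objectives used in [4], applied to real costs, is as powerful as STreeD on abelian tasks.

## 5 Lower bounds

Our lower bounds use *slot tasks*. There is one feature, the state is the position in the tree, and all branching costs are $\iota$. Each of the $m=2^d$ leaves is a *slot* whose label selects a cost from a given list. Such a task has only $2m-1$ subproblems.

We call an order *discrete* if $v\succeq v'$ holds only for $v=v'$. Every operator preserves a discrete order.

### 5.1 The quasi-polynomial loss is necessary

**Proposition 5.1.** *Let $r\le m$ be powers of two. There is an abelian slot task with $n=r+1$ and $w(R)\le2^r$ for all $R$, for which every uniform additive formulation has a front of size at least $(m/r+1)^r$.*

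For $m\ge r^2$ this is $N^{\Omega(r)}$. So Theorem 4.6 is optimal up to the constant in the exponent, even against uniform formulations with arbitrarily many objectives.

### 5.2 Each of the three laws is necessary

**Theorem 5.2.** *For each law in Definition 4.2 and each $m=2^d\ge4$, there is an order-preserving slot task that obeys the other two laws and has the front sizes below. The lower bounds hold for every additive formulation, uniform or not, with any number of objectives.*

| Law dropped | Original fronts | Additive front at the root |
|---|---|---|
| Commutativity | at most $6$ | $2^{\Omega(m)}$ |
| Associativity | at most $10$ | $2^{\Omega(m)}$ |
| Cancellation | at most $(m+1)^2$ | at least $2^m$ |

The third task has a simple interpretation. It tracks the worst leaf loss for each of two groups, together with the number of leaves that abstain.

## 6 Conclusion

For abelian tasks, small worst-case fronts imply a knapsack form, and hence a formulation with two additive objectives. The loss is polynomial for element-wise additive tasks and quasi-polynomial in general. Outside this class, order preservation can be exponentially stronger than additivity on the same state space.

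The reductions are existence results. Our construction inspects exponentially many vectors, and its hypotheses concern sums that are polynomially longer than the trees being optimized. It remains open whether the weight can be found efficiently, and whether Proposition 5.1 extends to non-uniform formulations.

## A Proofs

Both reductions build the weight from small integer counters. Each round adds a few counters and records a witness vector. Many witnesses would generate a large antichain, so the process must stop early. We first collect the common tools.

### A.1 Costs and counters

For an abelian task, define
$$P=\{y-x:\ x,y\in\mathbb N^n,\ [x]\succeq[y]\}.$$
This set contains $0$ and is closed under addition. If $y-x=y'-x'$ and $[x]\succeq[y]$, then
$$[x']\oplus[x]\succeq[x']\oplus[y]=[y']\oplus[x],$$
and cancellation gives $[x']\succeq[y']$. Hence $[x]\succeq[y]$ if and only if $y-x\in P$.

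Call $v\in\mathbb Z^n$ *incomparable* if $v\notin P\cup-P$. We write $v=v^+-v^-$ for the decomposition into positive and negative parts. A *signed sum* has coefficients in $\{-1,0,1\}$. The distance from a real number $y$ to the nearest integer is $|y|_{\mathbb T}$.

**Lemma A.1.** *For every $R$ there is a linear form $\ell$ such that each $p\in P$ with $\|p\|\le R$ satisfies $\ell(p)\ge0$, with equality only if $-p\in P$.*

*Proof.* Let $P_R$ be this finite set, and take $p\in P_R$ with $-p\notin P$. If $-p$ were in the real cone generated by $P_R$, it would be a nonnegative rational combination of $P_R$. Then $-jp\in P$ for some integer $j\ge1$, and $-p=-jp+(j-1)p\in P$, a contradiction. By Farkas' lemma, some linear form is nonnegative on $P_R$ and positive on $p$. Sum these forms over all such $p$. ∎

Fix a positive integer $M$ and put $\varepsilon=4L/M$. The *counter* of $\theta\in\mathbb R^n$ is the linear form
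$$\chi_\theta(v)=\sum_i\lfloor M\operatorname{frac}(\theta_i)\rfloor\,v_i .$$
Given a list of counters, the *remaining set* $Z$ consists of $0$ and the incomparable vectors of norm at most $2L$ on which all the counters vanish. It is finite and symmetric. So $\max_Z\lambda=\max_Z|\lambda|$ for each linear form $\lambda$. We write $\widehat Z$ for its convex hull and $\alpha\widehat Z$ for the dilation by $\alpha$.

**Lemma A.2.**

1. *If $v\in\mathbb Z^n$ and $\chi_\theta(v)=0$, then $|\theta\cdot v|_{\mathbb T}\le\|v\|/M$.*
2. *For any linear form $\lambda$, one can add a counter so that the new remaining set $Z'$ satisfies $\max_{Z'}\lambda\le\varepsilon\max_Z\lambda$. We call this flattening along $\lambda$.*
3. *If $Z=\{0\}$ after $j$ counters, then there is a knapsack form of range $(LM)^j$.*

*Proof.* (1) Modulo $1$, $\theta\cdot v$ equals $\sum_i\operatorname{frac}(\theta_i)v_i$. This differs from $\chi_\theta(v)/M$ by at most $\|v\|/M$.

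(2) Let $\mu=\max_Z\lambda$. If $\mu=0$, any counter works. Otherwise define $\theta$ by $\theta\cdot v=\lambda(v)/(2\mu)$. On $Z$ this has absolute value at most $1/2$. So part (1) gives $|\lambda(v)|/(2\mu)\le2L/M$ for $v\in Z'$.

(3) Each counter maps $X_L$ into $\{0,\dots,LM-1\}$. Use the counters as the digits of $\chi$ in base $LM$, and take $\ell$ from Lemma A.1 with $R=2L$. If $x,y\in X_L$ have equal weight, then all counters vanish on $v=y-x$, so $v\in P\cup-P$. If $v\in P$, then $\ell(v)\ge0$. Otherwise $-v\in P$ and $v\notin P$, so $\ell(v)<0$. ∎

The last tool is a quantitative form of Kronecker's theorem. Its proof follows the positive-kernel method of Bohr and Jessen [1].

**Lemma A.3.** *Let $D\subseteq\mathbb Z^n$ have $m$ elements and let $J\ge1$ be an integer. Suppose that $q\in\mathbb Z^n$ is not an integer combination of $D$ with coefficients in $[-J,J]$. Then some $\theta\in\mathbb R^n$ satisfies*
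$$|\theta\cdot q|_{\mathbb T}>\frac16,\qquad\sum_{p\in D}|\theta\cdot p|_{\mathbb T}\le\frac{m+1}{\pi}\sqrt{\frac{\ln(2J+1)}{J}}.$$

*Proof.* We have $\cos^{2J}(\pi y)=\sum_{|j|\le J}\gamma_je^{2\pi ijy}$, where $\gamma_j=4^{-J}\binom{2J}{J+j}\ge0$ and $\gamma_0\ge1/(2J+1)$. Put $F(\theta)=\prod_{p\in D}\cos^{2J}(\pi\,\theta\cdot p)$. Its Fourier coefficient at $0$ is at least $(2J+1)^{-m}$, and its coefficients at $\pm q$ vanish. Therefore
$$\int_{[0,1]^n}F(\theta)\big(1-2\cos(2\pi\,\theta\cdot q)\big)\,d\theta\ge(2J+1)^{-m}.$$
Choose $\theta$ at which the integrand is at least this large. Then $\cos(2\pi\,\theta\cdot q)<1/2$, which gives the first claim. Also $F(\theta)\ge(2J+1)^{-m}/3\ge(2J+1)^{-m-1}$. Since $\cos^2(\pi y)\le\exp(-\pi^2|y|_{\mathbb T}^2)$, we get
$$\pi^2J\sum_{p\in D}|\theta\cdot p|_{\mathbb T}^2\le(m+1)\ln(2J+1).$$
The Cauchy–Schwarz inequality gives the second claim. ∎

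### A.2 Proof of Theorem 4.5 about element-wise additive tasks

Regard the objectives as linear forms on $\mathbb Z^n$. A vector is incomparable exactly when one objective is positive on it and another is negative. Set $M=8Lkh$, so that $\varepsilon=1/(2kh)$ and $LM\le h^2$.

Start without counters. While the remaining set $Z_0$ is not $\{0\}$, perform the following round.

1. Choose an objective $\lambda$ that is not identically zero on $Z_0$, and let $u\in Z_0$ maximize it. Then $\lambda(u)>0$, and some objective $\lambda'$ has $\lambda'(u)<0$.
2. Flatten along $\lambda$ to obtain $Z_1$. Let $z\in Z_1$ maximize $\lambda'$, and record the witness $q=u-z$.
3. Flatten along $\lambda'$ to obtain $Z_2$, the remaining set for the next round.

The witness satisfies
$$q\in2\widehat Z_0,\qquad\lambda(q)\ge(1-\varepsilon)\lambda(u),\qquad\lambda'(q)<-\lambda'(z)\le0 .$$

Suppose that $k$ rounds occur, with witnesses $q_1,\dots,q_k$. Consider $v=\sum_j\delta_jq_j$, where the $\delta_j$ are integers of absolute value less than $h$, not all zero. We claim that $v$ is incomparable.

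By symmetry, assume that the first nonzero coefficient $\delta_i$ is positive, and use the notation of round $i$. The sum of the later terms lies in $2(k-1)h\,\widehat Z_2$. Hence
$$\lambda(v)\ge\big(1-\varepsilon-2(k-1)h\varepsilon\big)\lambda(u)>0,$$
$$\lambda'(v)<\big(-1+2(k-1)h\varepsilon\big)\lambda'(z)\le0,$$
which proves the claim.

It follows that the $h^k$ vectors
$$\sum_j\big(b_jq_j^++(h-1-b_j)q_j^-\big),\qquad b\in\{0,\dots,h-1\}^k,$$
have pairwise incomparable values. Their norms are at most $4Lkh\le h^2$, contradicting $w(h^2)<h^k$. So at most $2(k-1)$ counters are used, and Lemma A.2(3) completes the proof. ∎

### A.3 Proof of Theorem 4.6 about abelian tasks

Since $r\le n\le N$, we have $2^r\le w(N^{17})$. This gives the inequality in the theorem.

If $r=n$, take $\chi(x)=\sum_ix_i(L+1)^{i-1}$, which is injective on $X_L$, and $\ell=0$. If $r=0$, no vector of norm at most $2L$ is incomparable, so no counter is needed. We may therefore assume that $1\le r=r(N^{16})<n$. Set
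$$k=r+1\le N,\quad J=N^5,\quad K=N^{12},\quad\rho=2N^{13},\quad H=N^{15},\quad M=N^{18}.$$
Then $\varepsilon\le2N^{-17}$, and
$$k(K+2)\le\rho,\qquad2+n\rho\le H,\qquad\rho\varepsilon\le kH\varepsilon<1.\tag{1}$$
Take $\ell$ from Lemma A.1 with $R=N^{17}$. For any remaining set $Z$, all vectors in $kH\widehat Z$ have norm at most $R$.

**One round.** Start without counters, and repeat the following while the remaining set $Z_0$ is not $\{0\}$.

Flatten three times along $\ell$ to obtain $Z_1\supseteq Z_2\supseteq Z_3$. If $Z_3=\{0\}$, stop. Otherwise let $u_j$ maximize $\ell$ on $Z_j$, and put $\mu_j=\ell(u_j)$. Thus $\mu_{j+1}\le\varepsilon\mu_j$. Define
$$Y=\mathbb Z^n\cap H\widehat Z_3,\qquad Q=P\cap kH\widehat Z_3 .$$

We use the standard device of dissociated sets [18]. Let $D$ be a maximal subset of $Q$ whose subset sums are distinct. By maximality, every element of $Q$ is a signed sum of $D$. Moreover $|D|<N^2$, because $N^2$ vectors of norm at most $N^{17}$ have at most $(3N^{19})^N<2^{N^2}$ distinct subset sums.

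The round has one of three types. Each produces an integer witness $q\in H\widehat Z_0$ and the next remaining set $Z_4\subseteq Z_3$.

*Type I (periodicity).* Some $q\in Y$ is not an integer combination of $D$ with coefficients in $[-J,J]$. This $q$ is the witness. For $N\ge1000$ we have $\pi^{-1}\sqrt{\ln(2N^5+1)/N}<1/12$. So Lemma A.3 gives $\theta$ with
$$|\theta\cdot q|_{\mathbb T}>\tfrac16,\qquad|\theta\cdot p|_{\mathbb T}<\tfrac1{12}\quad\text{for all }p\in Q.\tag{2}$$
Add the counter $\chi_\theta$ to obtain $Z_4$.

Suppose now that the round is not of type I. Then $\mu_3>0$. Indeed, if $\mu_3=0$, then $\ell$ vanishes on $D$, so $D\subseteq P\cap-P$ by Lemma A.1. This would give $Y\subseteq P$, although $Y$ contains the incomparable vectors of $Z_3$. Hence all four $\mu_j$ are positive.

Put $e=kJ\sum_{p\in D}p$. Since $kJ\cdot|D|\cdot kH\le N^{24}$, we have $e\in K^2\widehat Z_3$. A sum of at most $k$ elements of $Y$ is an integer combination of $D$ with coefficients in $[-kJ,kJ]$. Therefore
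$$e-x\in P\quad\text{whenever $x$ is a sum of at most $k$ elements of }Y.\tag{3}$$
Let $\Gamma$ be the real cone generated by the finite set $P\cap\rho\widehat Z_1$.

*Type II (trade-off).* Suppose that $u_1-e\notin\Gamma$. By Farkas' lemma, some linear form $\lambda$ is nonnegative on $\Gamma$ and satisfies $\lambda(u_1)<\lambda(e)$. Put $\nu_j=\max_{Z_j}\lambda$, so that $\lambda(u_1)<K^2\nu_3$.

There is a $j\in\{1,2\}$ with $\lambda(u_j)<K\nu_{j+1}$, since otherwise
$$\lambda(u_1)\ge K\nu_2\ge K\lambda(u_2)\ge K^2\nu_3 .$$
Choose $z\in Z_{j+1}$ with $\lambda(z)=\nu_{j+1}$. The witness is $q=u_j-(K+1)z$. It satisfies
$$q\in(K+2)\widehat Z_1,\qquad\lambda(q)<-\nu_3,\qquad\ell(q)\ge\mu_j-(K+1)\mu_{j+1}.\tag{4}$$
Flatten $Z_3$ along $\lambda$ to obtain $Z_4$.

*Type III (gap).* Suppose that $u_1-e\in\Gamma$. We shorten $e$ by the rounding used in the construction of Hilbert bases [17]. By Carathéodory's theorem, $u_1-e=\sum_{i=1}^nb_ip_i$ with $b_i\ge0$ and $p_i\in P\cap\rho\widehat Z_1$. Put
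$$e'=e+\sum_i\lfloor b_i\rfloor p_i=u_1-\sum_i\operatorname{frac}(b_i)\,p_i .$$
The two expressions show that
$$e'\in\mathbb Z^n,\qquad e'-e\in P,\qquad e'\in(1+n\rho)\widehat Z_1.\tag{5}$$
The witness is $q=u_0-e'$, which lies in $H\widehat Z_0$ by (1). Set $Z_4=Z_3$.

**Claim.** *Every nontrivial signed sum of the witnesses from $k$ rounds of the same type is incomparable.*

After a change of sign, write the sum as $q+x$, where $q$ is its earliest witness and $x$ is a signed sum of at most $k-1$ later ones. Use the notation of the round that produced $q$. All later witnesses lie in $\mathbb Z^n\cap H\widehat Z_4\subseteq Y$. In particular, $x$ and $q+x$ have norm at most $N^{17}$.

*Type I.* The counter $\chi_\theta$ vanishes on $Z_4$, and hence on $x$. So $|\theta\cdot x|_{\mathbb T}\le1/N$ by Lemma A.2(1). Also $q+x\in kH\widehat Z_3$. If $q+x$ were in $P\cup-P$, it would be in $Q\cup-Q$. Then (2) would give
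$$\tfrac16<|\theta\cdot q|_{\mathbb T}<\tfrac1{12}+\tfrac1N,$$
which is false.

*Type II.* By (4) for the later rounds, $x\in(k-1)(K+2)\widehat Z_4$. Thus $q+x\in\rho\widehat Z_1$ and $|\lambda(x)|\le\rho\varepsilon\nu_3\le\nu_3$. It follows that $\lambda(q+x)<0$. Since $\lambda$ is nonnegative on $P\cap\rho\widehat Z_1$, we have $q+x\notin P$. Furthermore,
$$\ell(q+x)\ge\mu_j-\rho\mu_{j+1}\ge(1-\rho\varepsilon)\mu_j>0,$$
so $q+x\notin-P$.

*Type III.* If $q+x\in P$, then (3) and (5) give
$$u_0=(q+x)+(e'-e)+(e-x)\in P.$$
But $u_0$ is a nonzero element of $Z_0$, so it is incomparable. Hence $q+x\notin P$. Furthermore,
$$\ell(q+x)\ge\mu_0-kH\mu_1\ge(1-kH\varepsilon)\mu_0>0,$$
so $q+x\notin-P$. This proves the claim.

**Counting the rounds.** Each witness has norm at most $2LH\le N^{16}$. If $k$ rounds had the same type, their pairs $(q^-,q^+)$ would show that $r(N^{16})\ge k=r+1$. So each type occurs at most $r$ times.

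Each such round adds at most four counters, and a final round without a witness adds three. The process therefore reaches $Z=\{0\}$ with at most $12r+3\le15r$ counters. Lemma A.2(3) gives a knapsack form of range $(LM)^{15r}\le N^{285r}$. ∎

### A.4 Proof of Proposition 4.8 about two objectives

Choose $B>\max_{x,y\in X_L}|\ell(y-x)|$, and use the objectives $\phi=(\ell+B\chi,\ \ell-B\chi)$. For $x,y\in X_L$, the inequality $\phi(x)\le\phi(y)$ says that $B|\chi(y-x)|\le\ell(y-x)$. Since $\chi$ is integer-valued, this holds exactly when $\chi(x)=\chi(y)$ and $\ell(x)\le\ell(y)$. So it implies $[x]\succeq[y]$, and a front contains at most one vector of each weight. ∎

### A.5 Proof of Proposition 5.1 about the quasi-polynomial loss

Let $\mathcal V=\mathbb Z_2^r$ with addition and the discrete order, and let $a_1,\dots,a_r$ be its standard basis. Divide the slots into $r$ equal blocks. Each slot in block $j$ offers $0$ or $a_j$. The width is at most $|\mathcal V|=2^r$.

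Let $\phi$ be a uniform formulation, regarded as a function of the cost, and put $z_j=\phi(a_j)-\phi(0)$. A tree that selects $a_j$ exactly $b_j$ times has vector $\sum_jb_jz_j$ plus a constant.

Suppose that distinct $b,b'\in\{0,\dots,m/r\}^r$ satisfy $\sum_j(b'_j-b_j)z_j\ge0$. Divide $b'-b$ by the largest power of two that divides all its entries. The result $\delta$ has an odd entry and satisfies $\sum_j\delta_jz_j\ge0$. Trees with counts $\delta^-$ and $\delta^+$ then have comparable vectors but different values in $\mathbb Z_2^r$. This contradicts Definition 4.1. Hence all $(m/r+1)^r$ vectors are pairwise incomparable, and they form the front at the root. ∎

### A.6 Proof of Theorem 5.2 about the three laws

All three cases use an *exchange property* of additive formulations of slot tasks. Suppose that $\phi(\tau)\le\phi(\tau')$ and that the two trees have the same label in some slot. Changing that label in the same way in both trees preserves the inequality.

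**Commutativity and associativity.** A *loop* is a set with an operator and a neutral element in which all maps $v\mapsto v\oplus u$ and $v\mapsto u\oplus v$ are bijections. Under the discrete order, a loop obeys the cancellation law. We use two loops.

- The symmetric group $S_3$ is associative but not commutative.
- The Steiner loop on $\mathbb F_3^2\cup\{\iota\}$ has $a\oplus a=\iota$, and $a\oplus b=-a-b$ for distinct $a,b\in\mathbb F_3^2$. It is commutative. It is not associative, since no group of order $10$ has exponent $2$.

Let $G$ be any finite loop that is not an abelian group, and let each slot offer all of $G$. The original fronts have size at most $|G|$. The obstruction below is akin to the high communication complexity of non-abelian group products [15].

For $a\in G$, define $\beta_a(x,y,z)=(x\oplus a)\oplus(y\oplus z)$. Write $a\sim a'$ if $\beta_a=\sigma\circ\beta_{a'}$ for some permutation $\sigma$ of $G$. This is an equivalence relation.

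It has at least two classes. Otherwise every $a$ is equivalent to $\iota$, so there are permutations $\sigma_a$ with
$$(x\oplus a)\oplus y=\sigma_a(x\oplus y)\quad\text{for all }x,y.$$
Taking $y=\iota$ gives $\sigma_a(x)=x\oplus a$, and taking $x=\iota$ gives $\sigma_a(y)=a\oplus y$. So $G$ is commutative. The identity then reads $(a\oplus x)\oplus y=a\oplus(x\oplus y)$, making $G$ an abelian group.

Group the slots into the $m/4$ subtrees of depth two. Suppose that $\phi(\tau)\le\phi(\tau')$, and that within one subtree the trees differ only in the second slot, where they select $a$ and $a'$. By the exchange property, the two trees have equal values for every common choice $(x,y,z)$ in the other three slots. With everything outside the subtree fixed, the value of each tree is a bijective function of the value of that subtree. Hence $a\sim a'$.

For fixed $\tau$, this excludes at least one of the $|G|^4$ labelings of each subtree of $\tau'$. So at most a fraction $(1-|G|^{-4})^{m/4}$ of all trees $\tau'$ satisfy $\phi(\tau)\le\phi(\tau')$. Every tree satisfies this inequality for some vector $\phi(\tau)$ on the front. The front therefore has size at least $(1-|G|^{-4})^{-m/4}=2^{\Omega(m)}$.

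**Cancellation.** Let $\mathcal V=\{0,\dots,m\}^2\times\mathbb N$. The operator takes the maximum in the first two coordinates and adds the third. Let $v\succeq v'$ mean that the first two coordinates agree and $v_3\le v'_3$. This operator is associative, commutative and order-preserving, and fronts have size at most $(m+1)^2$.

Slot $i$ offers $(i,0,0)$, $(0,i,0)$ and $(0,0,1)$. Call the last option *abstaining*. We use only that $\phi(\tau)\le\phi(\tau')$ implies $C(\tau)\le C(\tau')$ coordinate-wise, so the bound also holds for ordinary Pareto dominance.

Let $\tau'$ be one of the $2^m$ trees that never abstain, and suppose that $\phi(\tau)\le\phi(\tau')$ for some $\tau\ne\tau'$. The third coordinate shows that $\tau$ never abstains either. By the exchange property, we may make both trees abstain in every slot where they agree.

Let $i$ be the last slot where they differ. One tree now has first coordinate $i$ and second coordinate less than $i$, while the other has the reverse. Their values are incomparable, a contradiction. So the $2^m$ trees that never abstain have distinct nondominated vectors. ∎
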